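# UNIVERSAL STRAIGHT LINE PROGRAMS WITH REAL PARAMETERS: A TIGHT LOWER BOUND FOR EXPONENTIAL AND GENERIC POLYNOMIAL INSTRUCTIONS

Claude

*Autonomous unpublished manuscript*

A universal straight line program (slp) reproduces every slp of length $l$ once its parameters are given suitable values. The one built by Alonso, Montaña, Puente and Borges has order $l^2$ wires between its instructions, and Valiant's routing method reduces this to $O(l\log l)$. We prove that $\Omega(l\log l)$ wires are necessary to reproduce exactly the slp's in one variable over $\{+,*,\exp\}$. The universal slp may have any depth and any number of real parameters, and each of its instructions may be $\exp$, $\sin$, $\cos$ or an arbitrary semialgebraic function. More precisely, reproducing just $K$ given programs takes $\Theta(l\min\{K,\log l\})$ wires in the worst case. For rational instructions we obtain the optimal length $\Theta(l\log l)$ when the function set, of both the programs and the universal slp, consists of the arithmetic operations, the sign, and one polynomial of degree at least $l^3$ with algebraically independent coefficients.

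*Keywords*: Genetic programming; slp; universal circuit; lower bound.

## 1. Introduction

Genetic Programming (GP) searches over the structure of a program as well as over its constants.[1] Alonso, Montaña, Puente and Borges proposed straight line programs as the evolving structures for symbolic regression.[2] To bound the Vapnik-Chervonenkis dimension of the search space, they replaced it by a single *universal* slp whose parameters select the individual. Capacity bounds were later developed for Pfaffian operators, such as the exponential.[3] The universal slp of Ref. 2, Lemma 5.1, has only $3l$ instructions, but each simulated step reads the results of all the earlier ones. Its graph therefore has order $l^2$ edges between instructions, which we call wires. This paper asks how far that construction can be improved.

For Boolean circuits the answer is classical. Valiant constructed universal circuits of size $O(l\log l)$, and counting the settings of the control bits shows that this order is optimal.[4] His construction carries over to arithmetic circuits,[5] and its constant has been reduced.[6]

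With real parameters the counting argument fails. A linear number of parameters can describe all linear circuits of a given size,[7] and on Boolean data even linear length suffices (Example 2.1 below). The algebraic method of Shoup and Smolensky allows arbitrary constants but restricts the depth.[8] Bounds of order $l\log l$ for shifting circuits with arbitrary Boolean gates were derived from the network coding conjecture,[9] to which counterexamples have now been given.[10] We know of no published tight bound for universal slp's with real parameters.

We prove such a bound for programs in one variable, in two settings. In the first the programs use $+$, $*$ and $\exp$, and the universal slp may use every operation in the experiments of Ref. 2, as well as any other semialgebraic function. The second lies within the rational framework of the lemma cited above: $\exp$ is replaced by a generic polynomial whose degree is large compared with the length and the number of parameters. In both settings the bound is forced by about $\log_2 l$ programs, so it does not come from the size of the search space. Up to a constant factor, the best way to merge these programs is to write them one after another.

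Several ideas in the proof come from earlier work. Adding up the information transferred at different time scales goes back to Cook and Aanderaa,[11] and underlies logarithmic lower bounds for data structures[12] and online oblivious memory.[13] Those arguments use inputs that arrive one at a time. A universal slp has all its input from the start, and we use Ax's theorem[14] to show that each new exponential nevertheless acts as fresh information. For polynomials we use the dimension inequality behind Koiran's theory of generic polynomials.[15]

Two difficulties remain. First, a program can recompute a value instead of storing it, and this does save space.[16] We counter it with a stack of expanding layers, in the spirit of lower bounds for pebbling[17,18] and for input-output complexity.[19] Second, $e^{a+b}$ can be computed as $e^ae^b$, so an exponential need not be evaluated at any one place. We handle this with second derivatives.

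Section 2 fixes the model and recalls the upper bound. Section 3 constructs the hard programs. Section 4 states and proves the lower bounds, and section 5 gives conclusions and open questions.

## 2. Straight Line Programs with Parameters

A slp over a function set $F$ and a terminal set $T$ is a sequence $\Gamma=\{u_1,\dots,u_s\}$ in which each instruction applies a function of $F$ to terminals and earlier instructions. Its semantic function $\Phi_\Gamma$ is the function computed by $u_s$. All our functions are total. As in Ref. 2, a quotient returns 1 when its denominator vanishes, this protected division is written $//$, and $sign(a)$ is 1 for $a\ge0$ and 0 otherwise.

**Definition 2.1.** A *wire* of $\Gamma$ is a pair $(k',k)$ such that $u_{k'}$ is an argument of $u_k$. We call $k'$ its *tail* and $k$ its *head*.

Arguments that are terminals do not count as wires. A slp of length $s$ and arity at most $A$ has at most $As$ wires.

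**Definition 2.2.** Let $\Gamma_U$ be a slp with terminals $x,w_1,\dots,w_t$. It *represents* a slp $\Gamma$ with terminal $x$ if, for some $w\in\mathbb R^t$, the equality $\Phi_{\Gamma_U}(x,w)=\Phi_\Gamma(x)$ holds on a nonempty open interval. It is *universal* for a family if it represents every member.

**Definition 2.3.** A function is *admissible* if it is $\exp$, $\sin$, $\cos$, or a semialgebraic function $\mathbb R^a\to\mathbb R$ of any arity. A slp is admissible if each of its instructions applies one admissible function.

Rational functions of any degree, $sign$, $\min$ and $\sqrt{|\cdot|}$ are admissible. The following example shows why real parameters defeat counting. It stores data in the digits of a real number, as Siegelmann and Sontag do.[20]

**Example 2.1.** Consider programs made of $l$ NAND instructions on $n$ Boolean inputs. To each input or instruction $a$ assign the parameter $w_a=\sum_j m_{aj}4^{-j}$, where $m_{aj}$ counts the occurrences of $a$ as an argument of instruction $j$. Start with $X=\sum_a x_aw_a$, summed over the inputs. For $j=1,\dots,l$ compute

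$$p:=sign(X-4^{-j}),\qquad p':=sign(X-2\cdot4^{-j}),$$

$$b_j:=1-p',\qquad X:=X-(p+p')4^{-j}+b_jw_j .$$

Before step $j$, the first $j-1$ digits of $X$ in base 4 are zero, digit $j$ is the number of true arguments of instruction $j$, and all digits are at most 2. Hence $b_j$ is the value of instruction $j$. So one slp of length $O(n+l)$ simulates all these programs, although for $n=l$ a Boolean universal circuit needs size $\Omega(l\log l)$.

For real data we have Valiant's bound.[4,5] We include a proof in our notation.

**Proposition 2.1.** *Let $F$ be a finite function set containing $+$ and $*$. Any $K$ slp's of length $l\ge2$ over $F$ and $\{x\}$ are represented by one slp over $F$ of length $O(l\min\{K,\log l\})$, with parameter values in $\{0,1\}$. The constant depends only on $|F|$ and the largest arity $A$.*

**Proof.** A *selector* is a sum $\sum w_ia_i$ with parameters of its own. Concatenating the $K$ programs and selecting an output gives length $O(Kl)$.

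For the other bound consider $N$ ordered ports, with $N$ a power of two. Each port receives one value and emits one value. Some ports request the value emitted by an earlier port, and no port is requested twice. We build a network that can serve any such set of requests, and in which the value received by a port depends only on values emitted by earlier ports.

For $N=1$ there is nothing to do. Otherwise group the ports in consecutive pairs. The requests between different pairs form a bipartite multigraph of maximum degree two, so they split into two matchings. Serve these by two networks with $N/2$ ports. Port $p$ of either smaller network emits a selection of the two values emitted in pair $p$. Each port of pair $p$ selects between the two values received at port $p$ of the smaller networks, and the second port of the pair may also select the value emitted by the first. The length satisfies $S(N)=2S(N/2)+O(N)$, so it is $O(N\log N)$.

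Now let the first port emit $x$. For each simulated instruction use $A$ argument ports, which emit what they receive, followed by a result port. The result port emits a selection among the functions of $F$ applied to these arguments. Each argument port in use requests the latest earlier port that holds the required variable. No port is requested twice, and $N=O(l)$. □

## 3. A Family of Hard slp's

The programs are built from sparse matrices all of whose large submatrices have large rank.

**Lemma 3.1.** *Let $N$ be a positive multiple of 8 and $N'\in\{N,N/2\}$. There is an $N\times N'$ matrix $G$ of zeros and ones, with between 1 and 40 ones in each row, such that every submatrix with at least $N/8$ rows and at least $N'/2$ columns has rank greater than $N/320$.*

**Proof.** In each row choose 40 positions independently and uniformly, and put ones there. A given submatrix with at least $N/8$ rows and at least $N'/4$ columns is zero with probability at most $(3/4)^{5N}$. Since $4^N(3/4)^{5N}<1$, some $G$ has no such zero submatrix.

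A submatrix as in the statement then has more than $N'/4\ge N/8$ nonzero columns. A basis chosen among its rows must meet all these columns, and each row meets at most 40. □

Put

$$N_i=8\cdot2^{\lfloor i/2\rfloor}\quad(i\ge0),\qquad \gamma_j=x^{2^j}\quad(j\ge1).$$

For $i\ge1$ fix an $N_i\times N_{i-1}$ matrix $G^i$ as in Lemma 3.1. Let $E$ be a unary function, which will be either $\exp$ or a polynomial.

**Definition 3.1.** A *block of scale $h\geq 0$* with input $y$ computes, for $0\le i\le2h$ and $1\le j\le N_i$,

$$v^0_j:=E(\gamma_jy),\qquad v^i_j:=E\Big(\gamma_j\sum_pG^i_{jp}z^{i-1}_p\Big)\ \ (i\ge1),\qquad z^i_j:=E(v^i_j). \tag{1}$$

Its output is $E(\sum_jz^{2h}_j)$. For $1025\cdot2^h\le l$, the slp $P_h$ computes $\gamma_1,\dots,\gamma_{N_{2h}}$ by repeated squaring, sets $y_0:=E(x)$, and then runs

$$B_h=\Big\lfloor\frac{l}{1025\cdot2^h}\Big\rfloor\ge\frac{l}{2050\cdot 2^h} \tag{2}$$

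blocks of scale $h$. Block $\beta$ has input $y_{\beta-1}$ and output $y_\beta$.

We have $\sum_{i\le2h}N_i<24\cdot2^h$, and each pair $v^i_j,z^i_j$ costs at most 42 instructions. So a block has at most $1016\cdot2^h$ instructions, and $P_h$ has length at most $l$ over $\{+,*,E\}$. Non-effective instructions can be added to make the length exactly $l$; we ignore them below.

The results of the $E$-instructions of $P_h$ will be called *nodes*. For a node $Y$, let $\arg Y$ be the expression to which $E$ is applied, regarded as a polynomial in $x$ and the earlier nodes. The nodes occurring in it are the *parents* of $Y$. Every node of block $\beta$, including $y_\beta$, has $y_{\beta-1}$ as a proper ancestor.

**Remark 3.1.** A node occurs in the arguments of its different children multiplied by different powers of $x$. Hence, for rational numbers $c_Y$,

$$\sum_Yc_Y\arg Y=c_{y_0}x+\sum_{Y'}p_{Y'}(x)\,Y', \tag{3}$$

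where $p_{Y'}\in\mathbb Q[x]$ is nonzero whenever $Y'$ is a parent of some $Y$ with $c_Y\ne0$. In particular, (3) is a nonconstant polynomial unless all the $c_Y$ vanish.

## 4. The Size of Universal slp's

**Theorem 4.1. (Main Theorem)** *Let $1\le K\le\log_2l-10$ and $E=\exp$. Every admissible slp that represents $P_0,\dots,P_{K-1}$ has at least $2^{-25}Kl$ wires.*

Call a real polynomial of degree $D$ *generic* if its $D+1$ coefficients are algebraically independent over $\mathbb Q$.

**Theorem 4.2.** *Let $1\le K\le\log_2l-10$, and let $E=f$ be a generic polynomial of degree $D$. Let $\Gamma_U$ have length $s$ and $t$ real parameters, where $(s+t+l+1)^2\le D$. Suppose each of its instructions applies $f$, $sign$, or a rational function with rational coefficients, of any degree and arity. If $\Gamma_U$ represents $P_0,\dots,P_{K-1}$, then it has at least $2^{-25}Kl$ wires.*

We first turn a representation of one program $P_h$ into an algebraic object, which is the same for both theorems. We then bound what a set of instructions can compute when few wires enter it. Finally we add up the contributions of the different scales.

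### 4.1. *Formal runs*

Let $\Bbbk$ be a field of characteristic zero, let $x,Y_1,\dots,Y_r$ be algebraically independent over $\Bbbk$, and let $L$ be an algebraic closure of $\Bbbk(x,Y_1,\dots,Y_r)$. Write $[Y_e]\in\mathbb Q^r$ for the $e$-th unit vector. For $\lambda\in\mathbb Q^r$, the monomial $Y^\lambda\in L$ is defined up to a root of unity, whose choice will not matter.

**Definition 4.1.** A *formal run* of $\Gamma_U$ on $P_h$ consists of such a field $L$, a $\mathbb Q$-linear map $\alpha:\mathbb Q^r\to L$, values $u_1,\dots,u_s\in L$ and labels $\lambda_1,\dots,\lambda_s\in\mathbb Q^r$, subject to the following conditions. Here $U_k$ is the set of values at the tails of the wires with head $k$.

(i) The nodes of $P_h$ are distinct members of $\{Y_1,\dots,Y_r\}$, and $\alpha([Y])=\arg Y$ for each node $Y$.

(ii) $\alpha(\lambda_k)$ is algebraic over $\Bbbk(x,U_k)$.

(iii) $u_k$ is algebraic over $\Bbbk(x,U_k,Y^{\lambda_k})$.

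(iv) $u_s=y_{B_h}$.

The label records which exponential an instruction evaluates, and $\alpha$ returns its argument. We shall use the following case of Ax's theorem.[14]

**Theorem 4.3. (Ax)** *Let $b_1,\dots,b_r$, $r\ge1$, be germs of holomorphic functions of one variable that are $\mathbb Q$-linearly independent modulo constants. Then $\mathbb C(b_1,\dots,b_r,e^{b_1},\dots,e^{b_r})$ has transcendence degree at least $r+1$ over $\mathbb C$.*

**Lemma 4.1.** *Under the hypotheses of Theorem 4.1, $\Gamma_U$ has a formal run on each $P_h$, $h<K$.*

**Proof.** Fix parameters and an interval on which $\Gamma_U$ computes $\Phi_{P_h}$. We first shrink the interval so that all values are analytic in $x$, and the value of each semialgebraic instruction is algebraic over the field generated over $\mathbb R$ by its arguments.

To do so, proceed along the program. Let $g$ be the tuple of analytic arguments of a semialgebraic function $\phi$. The graph of $\phi$ is described by sign conditions on finitely many polynomials $Q_\nu$. Let $Q$ be the product of those $Q_\nu(g,\zeta)$ that are nonzero in $\mathbb R(g)[\zeta]$. On a subinterval, the leading coefficient of $Q$ and the discriminant of its squarefree part are finite and nonzero, and the distinct real roots are analytic functions $\zeta_1,\dots,\zeta_p$. The value $\phi(g(x))$ is one of these roots, since otherwise all nearby values of $\zeta$ would satisfy the same sign conditions. On a smaller interval every $Q_\nu(g,\zeta_j)$ has constant sign, so it is always the same root. This gives the required property.

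Now work with germs at a point of the interval, and take $\Bbbk=\mathbb C$. Theorem 4.3 has this consequence:

(∗) If $b_1,\dots,b_r$ are $\mathbb Q$-linearly independent modulo constants and algebraic over $\mathbb C(x,e^{b_1},\dots,e^{b_r})$, then $x,e^{b_1},\dots,e^{b_r}$ are algebraically independent over $\mathbb C$.

The arguments of the nodes of $P_h$ are independent modulo constants. Indeed, if the first $\rho$ are, then $x$ and the first $\rho$ nodes are algebraically independent by (∗). Remark 3.1 then gives the independence of the first $\rho+1$ arguments.

Define the *exponent* of an instruction $\exp(b)$ to be $b$, and that of $\sin(b)$ or $\cos(b)$ to be $\sqrt{-1}\,b$. Using exponents of $\Gamma_U$, extend the arguments of the nodes to a basis $b_1,\dots,b_r$, modulo constants, of the $\mathbb Q$-span of all exponents of both programs. Put $Y_e=\exp(b_e)$ and $\alpha([Y_e])=b_e$. By induction along the programs, every value is algebraic over $\mathbb C(x,Y_1,\dots,Y_r)$. Thus (∗) applies, and all values can be regarded as elements of $L$.

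If instruction $k$ has an exponent, write it as $\alpha(\lambda_k)$ plus a constant. Otherwise put $\lambda_k=0$. Conditions (i)–(iv) follow. □

**Lemma 4.2.** *Under the hypotheses of Theorem 4.2, $\Gamma_U$ has a formal run on each $P_h$, $h<K$.*

**Proof.** Fix the parameters. Shrink the interval until each sign is constant and each denominator vanishes either everywhere or nowhere. All values of $\Gamma_U$ and $P_h$ are then elements of $\mathbb R(x)$.

Let $\Bbbk\subset\mathbb R$ be generated by the parameters and by those values that are constant functions. Its transcendence degree over $\mathbb Q$ is less than $M=s+t+l+1$. Let $b_1,\dots,b_r$ be the distinct nonconstant functions to which $f$ is applied in either program, so that $r<M$. Put $Y_e=f(b_e)$. All values lie in $\Bbbk(x,Y_1,\dots,Y_r)$.

We claim that $x,Y_1,\dots,Y_r$ are algebraically independent over $\Bbbk$. Suppose that a nonzero polynomial $Q$ over $\Bbbk$ vanishes on them. Choose rational numbers $\xi_1,\dots,\xi_M$ in turn so that:

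- the $Mr$ numbers $b_e(\xi_\mu)$ are defined and distinct;
- each $b_e(\xi_\mu)$ belongs to $\Bbbk(Y_1(\xi_\mu),\dots,Y_r(\xi_\mu))$;
- $Q(\xi_\mu,\cdot)$ is not the zero polynomial.

Each choice excludes only finitely many numbers. The field $\Bbbk'$ generated over $\Bbbk$ by all the $Y_e(\xi_\mu)$ has transcendence degree less than $M+M(r-1)=Mr$ over $\mathbb Q$.

The coefficients of $f$ satisfy the $Mr\le D$ linear equations $f(b_e(\xi_\mu))=Y_e(\xi_\mu)$ over $\Bbbk'$. These are independent, by the Vandermonde determinant. So the coefficients have transcendence degree less than $Mr+(D+1-Mr)=D+1$ over $\mathbb Q$. This contradicts genericity and proves the claim.

The nodes are distinct members of $\{Y_1,\dots,Y_r\}$, by induction. If this holds for the nodes before $Y$, Remark 3.1 and the claim show that $\arg Y$ differs from their arguments and does not belong to $\Bbbk$. By the definition of $\Bbbk$, it is not a constant function.

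Finally put $\alpha([Y_e])=b_e$. Let $\lambda_k=[Y_e]$ if instruction $k$ applies $f$ to $b_e$, and $\lambda_k=0$ otherwise. Conditions (i)–(iv) hold. □

### 4.2. *Sets of instructions with few entering wires*

Fix a formal run on $P_h$. The derivations $\partial_e=Y_e\,\partial/\partial Y_e$ vanish on $\Bbbk(x)$ and extend uniquely to $L$. For $b\in L$ put

$$\nabla b=(\partial_eb)_e\in L^r,\qquad\nabla^2b=(\partial_e\partial_{e'}b)_{e,e'}\in L^r\otimes_L L^r .$$

Then $\nabla Y^\lambda=Y^\lambda\lambda$ and $\nabla^2Y^\lambda=Y^\lambda\,\lambda\otimes\lambda$. For a subspace $W\subseteq\mathbb Q^r$, let $LW$ be its span in $L^r$. This operation preserves dimensions and intersections.

For $S\subseteq\{1,\dots,s\}$ we use the following notation:

- $W_S$ is the $\mathbb Q$-span of the labels $\lambda_k$, $k\in S$;
- $m(S)$ is the number of wires *entering* $S$, that is, with head in $S$ and tail outside $S$;
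- $L_S$ is the algebraic closure in $L$ of the field generated over $\Bbbk(x)$ by the $Y^{\lambda_k}$, $k\in S$, and by the values at the tails of the entering wires.

By (ii), (iii) and induction on $k$, the field $L_S$ contains $\alpha(W_S)$ and all $u_k$ with $k\in S$.

**Lemma 4.3.** *There are $L$-subspaces $V_S\supseteq LW_S$ of $L^r$ and $H_S$ of $L^r\otimes L^r$, with $\dim(V_S/LW_S)\le m(S)$ and $\dim H_S\le m(S)$, such that every $b\in L_S$ satisfies*

$$\nabla b\in V_S,\qquad\nabla^2b\in V_S\otimes V_S+H_S. \tag{4}$$

**Proof.** Let $\theta_1,\theta_2,\dots$ be the generators in the definition of $L_S$. Let $V_S$ be spanned by their gradients, and let $H_S$ be spanned by the $\nabla^2\theta_j$ of the entering values only.

Differentiating the minimal equation of $b$ gives $\nabla b=\sum c_j\nabla\theta_j$ with $c_j\in L_S$. This proves the first assertion. Differentiating again gives

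$$\nabla^2b=\sum\nabla c_j\otimes\nabla\theta_j+\sum c_j\nabla^2\theta_j .$$

Here $\nabla c_j\in V_S$ by the first assertion, and $\nabla^2Y^{\lambda_k}\in V_S\otimes V_S$ for $k\in S$. □

Within a given block of $P_h$, let $A_i$ and $Z_i$ be the rational spans of the vectors $[v^i_j]$ and $[z^i_j]$, respectively. Both have dimension $N_i$. The next lemma says that a set which computes a small part of one layer must compute half of the layer below, unless many wires enter it.

**Lemma 4.4.** *Let $1\le i\le 2h$. If $\dim(W_S\cap A_i)\ge N_i/8$ and $m(S)\le N_i/320$, then $\dim(W_S\cap Z_{i-1})\ge N_{i-1}/2$.*

**Proof.** Suppose the conclusion fails. Identify $A_i$ and $Z_{i-1}$ with coordinate spaces. Let the rows of a rational matrix $C$ be a basis of $W_S\cap A_i$. Let the columns of a rational matrix $C'$ be a basis of the annihilator of $W_S\cap Z_{i-1}$. Choose these bases so that $C$ is the identity on a set $I$ of columns and $C'$ is the identity on a set $I'$ of rows. Then $|I|\ge N_i/8$ and $|I'|>N_{i-1}/2$.

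By (1), the rows of

$$R=C\,\mathrm{diag}(\gamma_j)\,G^i\,\mathrm{diag}(z^{i-1}_p)$$

are the vectors $\nabla\alpha(c)$ for the rows $c$ of $C$. By Lemma 4.3 they lie in $V_S\cap LZ_{i-1}$. This space contains $L(W_S\cap Z_{i-1})$ with codimension at most $m(S)$. Hence $\operatorname{rank}(RC')\le m(S)$.

Regard the $\gamma_j$ for a moment as independent indeterminates. Each minor of $RC'$ is a polynomial over $\mathbb Q$ in the $\gamma_j$ and the $z_p^{i-1}$. By the Cauchy–Binet formula it is multilinear in the $\gamma_j$. Substituting the indicator vectors of $I$ and $I'$ for these two groups of variables turns $RC'$ into the submatrix $G^i[I,I']$. By Lemma 3.1, some minor of order greater than $N_i/320$ is therefore a nonzero polynomial.

This minor stays nonzero when $\gamma_j=x^{2^j}$, because distinct multilinear monomials become distinct powers of $x$. Thus $m(S)>N_i/320$, a contradiction. □

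The following lemma limits what two sets of instructions gain by computing separate factors of an exponential.

**Lemma 4.5.** *For all sets $S_1,S_2$ and $0\le i\le 2h$,*

$$\dim(W_{S_1\cup S_2}\cap Z_i)\le\sum_{\nu=1,2}\big(\dim(W_{S_\nu}\cap A_i)+2m(S_\nu)\big). \tag{5}$$

**Proof.** Write $v_j=v^i_j$. Let $\pi_\nu:L^r\to L^r/V_{S_\nu}$ be the quotient map, and put

$$\kappa_\nu=\dim(V_{S_\nu}\cap LA_i)\le\dim(W_{S_\nu}\cap A_i)+m(S_\nu).$$

Consider the $L$-linear map on $L^{N_i}$ given by

$$\Theta(c)=\sum_jc_jv_j\;\pi_1[v_j]\otimes\pi_2[v_j].$$

There are $N_i-\kappa_1$ indices $j$ whose vectors $\pi_1[v_j]$ are independent. At most $\kappa_2$ of them have $\pi_2[v_j]=0$, and the remaining ones give independent tensors. So $\dim\ker\Theta\le\kappa_1+\kappa_2$.

Let $c$ be the coordinate vector of an element of $(W_{S_1}+W_{S_2})\cap Z_i$. Applying $\alpha$ gives $\sum c_jv_j=b_1+b_2$ with $b_\nu\in L_{S_\nu}$. Since the $c_j$ are rational,

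$$\Theta(c)=(\pi_1\otimes\pi_2)(\nabla^2b_1+\nabla^2b_2).$$

The map $\pi_1\otimes\pi_2$ annihilates both $V_{S_1}\otimes V_{S_1}$ and $V_{S_2}\otimes V_{S_2}$. By (4), $\Theta(c)$ lies in the image of $H_{S_1}+H_{S_2}$. The vectors $c$ therefore span a space of dimension at most $\kappa_1+\kappa_2+m(S_1)+m(S_2)$, which proves (5). □

We next show that the blocks have to be computed in order. Write $W_{\le\tau}$ and $L_{\le\tau}$ for the objects attached to $S=\{1,\dots,\tau\}$. No wire enters this set, so

$$\nabla b\in LW_{\le\tau}\quad\text{for all }b\in L_{\le\tau}. \tag{6}$$

**Lemma 4.6.** *There are indices $\tau_0<\tau_1<\dots<\tau_{B_h}\le s$ such that the spaces of block $\beta$ satisfy*

$$Z_{2h}\subseteq W_{\le\tau_\beta},\qquad A_i\cap W_{\le\tau_{\beta-1}}=0\quad(0\le i\le2h). \tag{7}$$

**Proof.** We first prove a descent rule. Suppose that a rational combination $c=\sum c_Y[Y]$ of nodes lies in $W_{\le\tau}$, and that $Y'$ is a parent of a node $Y$ with $c_Y\neq0$. Then $[Y']\in W_{\le\tau-1}$.

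Indeed, $\alpha(c)\in L_{\le\tau-1}$ by (ii). By (3) and (6),

$$\sum_{X}p_{X}(x)\,X\,[X]\in LW_{\le\tau-1},$$

where $X$ runs over the nodes. Apply any rational linear form that vanishes on $W_{\le\tau-1}$. The nodes are linearly independent over $\Bbbk(x)$ and $p_{Y'}\ne0$, so the form vanishes on $[Y']$. This proves the rule.

By (iv) and (6), $[y_{B_h}]\in W_{\le s}$. By descent, the same holds for every $y_\beta$. Let $\tau_\beta$ be the least $\tau$ with $[y_\beta]\in W_{\le\tau}$. Descent shows that these indices increase strictly, and it gives the first part of (7). If a nonzero vector of $A_i$ lay in $W_{\le\tau_{\beta-1}}$, repeated descent would put $[y_{\beta-1}]$ in $W_{\le\tau_{\beta-1}-1}$. This contradicts the choice of $\tau_{\beta-1}$. □

### 4.3. *Levels of the wires*

To compare runs on different programs, we give each wire a level that depends only on the wires of $\Gamma_U$. A wire $(k',k)$ *covers* the positions $k'+1,\dots,k$. Process the wires in nondecreasing order of their heads. Let $\operatorname{lev}(e)$ be the least positive integer not yet given to a wire that covers a position in common with $e$. This rule has two consequences.

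(a) Wires covering a common position have distinct levels.

(b) If $(k',k)$ has level $a$, then for each $a'\in\{1,\dots,a\}$ some wire of level $a'$ has its head in $\{k'+1,\dots,k\}$.

For (b), the case $a'=a$ is the wire itself. A smaller level was blocked by an overlapping wire processed earlier, whose head is greater than $k'$ and at most $k$.

Return to the run on $P_h$ and fix a block $\beta$. Put $\tau=\tau_{\beta-1}$ and $I_\beta=\{\tau+1,\dots,\tau_\beta\}$. Call a wire *internal* if its tail and head both lie in $I_\beta$. For an interval $J\subseteq I_\beta$, put

$$\hat J=\{1,\dots,\tau\}\cup J,$$

and let $\sigma(J)$ be the sum of the levels of the internal wires with head in $J$. Call $J$ *$i$-heavy* if $\dim(W_{\hat J}\cap Z_i)\ge N_i/2$.

**Lemma 4.7.** *Every $i$-heavy interval $J\subseteq I_\beta$ satisfies $\sigma(J)\ge2^i/6400$.*

**Proof.** We use induction on $i$.

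For $i=0$ it suffices to find one internal wire with head in $J$. If there is none, then $\alpha(W_{\hat J})\subseteq L_{\le\tau}$ by (ii). Take $0\ne c\in W_{\hat J}\cap Z_0$. By (6), the nonzero vector $\nabla\alpha(c)=\sum c_jv_j^0[v_j^0]$ lies in $LA_0\cap LW_{\le\tau}$. This contradicts (7).

Let $i\ge1$. Suppose first that some subinterval $J'\subseteq J$ has $m(\hat J')>N_i/320$. The wires entering $\hat J'$ are internal, have their heads in $J'$, and all cover the first position of $J'$. By (a) their levels are distinct. Since $N_i^2\ge32\cdot2^i$,

$$\sigma(J)\ge\frac12\Big(\frac{N_i}{320}\Big)^2\ge\frac{2^i}{6400}.$$

Suppose now that $m(\hat J')\le N_i/320$ for every subinterval $J'$ of $J$. Lemma 4.5, with $S_1=\hat J$ and $S_2=\emptyset$, gives

$$\dim(W_{\hat J}\cap A_i)\ge\frac{N_i}2-\frac{N_i}{160}>\frac{N_i}8 .$$

For the empty interval this dimension is zero by (7), and adding one instruction raises it by at most one. Hence $J$ has an initial segment $J_1$ with $\dim(W_{\hat J_1}\cap A_i)=N_i/8$. For $J_2=J\setminus J_1$, Lemma 4.5 gives

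$$\dim(W_{\hat J_2}\cap A_i)\ge\frac{N_i}2-\frac{N_i}8-\frac{N_i}{80}>\frac{N_i}8 .$$

By Lemma 4.4, both $J_1$ and $J_2$ are $(i-1)$-heavy. Therefore

$$\sigma(J)=\sigma(J_1)+\sigma(J_2)\ge2\cdot\frac{2^{i-1}}{6400}.\qquad\square$$

**Proof. (of Main Theorem 4.1 and Theorem 4.2)** For a wire $e$ and a scale $h\ge0$ define

$$\psi_h(e)=\begin{cases}2^{-h}\operatorname{lev}(e)&\text{if }\operatorname{lev}(e)\le2^h,\\0&\text{otherwise.}\end{cases}$$

Summing a geometric series gives

$$\sum_{h\ge0}\psi_h(e)\le2. \tag{8}$$

Fix $h<K$ and a formal run on $P_h$, given by Lemma 4.1 or Lemma 4.2. We claim that for each block $\beta$,

$$\sum_{e\text{ with head in }I_\beta}\psi_h(e)\ge\frac{2^h}{6400}. \tag{9}$$

If some internal wire has level greater than $2^h$, then by (b) the sum includes wires of all the levels $1,\dots,2^h$. It is then at least $2^h/2$. Otherwise the sum is at least $2^{-h}\sigma(I_\beta)$. By (7) the interval $I_\beta$ is $2h$-heavy, so $\sigma(I_\beta)\ge4^h/6400$ by Lemma 4.7. This proves (9).

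The intervals $I_\beta$ are disjoint, so (2) and (9) give

$$\sum_e\psi_h(e)\ge\frac{l}{2050\cdot6400}.$$

The levels are the same for all the runs. Summing over $h=0,\dots,K-1$ and using (8), the number of wires is at least

$$\frac{Kl}{2\cdot2050\cdot6400}>2^{-25}Kl.\qquad\square$$

Together with Proposition 2.1, the two theorems determine the optimal orders.

**Corollary 4.1.** *Consider slp's in one variable, and let $l$ be sufficiently large.*

*(i) Let $F$ be a fixed finite set of admissible functions containing $+$, $*$ and $\exp$. In the worst case over sets of at most $K$ slp's of length $l$ over $F$, the least number of wires of an admissible slp representing them is $\Theta(l\min\{K,\log l\})$. For the whole family it is $\Theta(l\log l)$. The same orders hold for the least length of a representing slp over $F$.*

*(ii) Let $F=\{+,-,*,//,sign,f\}$, where $f$ is generic of degree at least $l^3$. The least length of a slp over $F$, with real parameters, that is universal for the slp's of length $l$ over $F$ is $\Theta(l\log l)$.*

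**Proof.** The upper bounds are Proposition 2.1. For (i), apply Theorem 4.1 to $\min\{K,\lfloor\log_2l\rfloor-10\}$ programs.

For (ii) we may assume $s\le l\log_2l$. After unused parameters are discarded we have $t\le2s$, so $(s+t+l+1)^2\le l^3$ for large $l$. Theorem 4.2 applies with $K=\lfloor\log_2l\rfloor-10$, and there are at most $2s$ wires. □

**Remark 4.1.** The proof uses only that the runs share their wires. Theorem 4.1 therefore still holds if the admissible function at each instruction may be chosen anew for each program.

**Remark 4.2.** Theorem 4.2 needs some bound on $t$ in terms of $D$. Given the $D+1$ coefficients of $f$ and one index as parameters, Lagrange interpolation represents any finite family over $\{+,*,f\}$ by a single polynomial instruction, with no wires.

## 5. Conclusions and Future Research

The quadratic number of wires in the universal slp of Ref. 2 can be lowered to order $l\log l$, and in the two settings studied here it cannot be lowered further. The first setting includes the function set $\{+,-,*,//,sqrt,\sin,\cos,\exp\}$ used in the experiments of that paper. For this set, an admissible universal slp of linear length must have average arity $\Omega(\log l)$. Replacing the search over structures by a search over the real parameters of one fixed program thus costs a logarithmic factor in size, and a population of about $\log_2l$ individuals can already force the whole of this cost.

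Our bounds concern exact representation of semantic functions. They do not cover approximation, or universal slp's that only have to accept the same sets. Nor do they cover rational function sets of fixed degree. The most natural next question is whether the univariate slp's over $\{+,-,*\}$ have a universal slp of length $o(l\log l)$ over the same operations. It would also be useful to allow logarithms among the instructions, and to improve the constant $2^{-25}$, which we have not optimized.
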